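\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tB}{\hat\theta^{B}}
\newcommand{\tM}{\hat\theta^{ML}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A gap theorem for tempering thresholds in power posterior point estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean of a power posterior is asymptotically equivalent to the maximum likelihood estimator when the power is fixed, and more generally when the power satisfies $\alpha_n\gg n^{-1/2}$. We ask which other thresholds can be reached by the choice of model, parametrization and prior, if the equivalence has to survive a small amount of misspecification. For analytic i.i.d.\ models we prove that only finitely many polynomial thresholds occur in each dimension. Each has the form $n^{-1+1/(2k)}$. An estimator that gets past the last of them tolerates every $\alpha_n\gg(\log n)/n$, and under a unimodality condition it equals the maximum likelihood estimator exactly. In dimension one the thresholds are precisely $n^{-1/2}$, $n^{-3/4}$ and $n^{-5/6}$ for the posterior mean, and $n^{-1/2}$ and $n^{-3/4}$ for the posterior median. In dimension $p$ the mean has at least $2p$ of them. The gap is caused by misspecification: for correctly specified models, every $k$ occurs already in dimension one.
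\end{abstract}

\begin{IEEEkeywords}
power posterior, misspecification, posterior mean, posterior median, Laplace expansion, differential algebra
\end{IEEEkeywords}

\section{Introduction}
This paper concerns point estimators computed from $\alpha$-posteriors, or power posteriors, in which the likelihood is raised to a power $\alpha$ before it is combined with the prior. Such tempering is used as a protection against misspecification \cite{GvO,MD}. Building on the Bernstein--von Mises theorems of \cite{KV,MORV}, Ray, Avella Medina and Rush \cite{RAR23} showed that, for fixed $\alpha$, the $\alpha$-posterior mean is asymptotically equivalent to the maximum likelihood estimator (MLE), whether or not the model is correct. In \cite{RAR26} they extended this to $\alpha_n\gg n^{-1/2}$ and showed, using ridge regression, that this rate cannot be improved in general. They also observed that several tuning rules select powers that vanish faster than $n^{-1/2}$.

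Particular priors do better than the general bound suggests. Moment matching priors cancel the leading difference between the posterior mean and the MLE \cite{GL}; see \cite{OY,Yano} for recent developments. For the canonical parameter of an exponential family under the Jeffreys prior, the difference at $\alpha=1$ is $O_P(n^{-2})$ \cite[Section 3.2]{MY}. For the mean parameter, under a flat prior on the canonical parameter, it is zero \cite{DY}. Under misspecification, however, a matching prior generally depends on the unknown distribution of the data \cite{NH}. These results leave a natural question. As the model, the parametrization and the prior vary, \emph{which rates can occur} as the threshold below which tempering starts to affect the estimator?

We show that the possible rates are severely restricted. Every model and prior have an order $k^*\in\{1,2,\dots,\infty\}$, and a finite order gives the threshold $n^{-1+1/(2k^*)}$ (Theorem~\ref{thm:threshold}). Our main result is that the finite orders are bounded by a constant that depends only on the dimension (Theorem~\ref{thm:gap}). We find all of them in dimension one, and show that their number grows at least linearly with the dimension (Theorem~\ref{thm:orders}). There is no such bound if only correctly specified data are considered (Theorem~\ref{thm:correct}). We also treat the posterior median, whose study was proposed in \cite{RAR23}.

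The proofs start from the classical Laplace expansion of the posterior \cite{Johnson,KTK}. Misspecification enters through contamination, which lets us take linear combinations of log-likelihoods. The vanishing of each Laplace coefficient then becomes a polynomial differential equation in a fixed number of unknown functions, and the Ritt--Raudenbush basis theorem \cite{Ritt,Kolchin} shows that finitely many of these equations imply the rest. This use of a basis theorem is analogous to that of Hilbert's theorem in the centre problem for planar vector fields \cite{Bautin}. Our assumptions are stronger than those of \cite{RAR23}, because we need expansions of every order.

\section{Main Results}
\subsection{Notation and preliminaries}
We write $B_m(\rho)$ for the closed Euclidean ball with centre $m$ and radius $\rho$, and $\phi(\cdot|\mu,\Sigma)$ for the normal density. The relation $a_n\gg a_n'$ means $a_n/a_n'\to\infty$.

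\textbf{Statistical model:} The data $X_1,\dots,X_n$ are i.i.d.\ with law $P$. They are modelled by positive densities $f(x|\theta)$, $\theta\in\Theta\subseteq\R^p$, and $P$ need not belong to the model. Put
\[
\ell_x(\theta)=-\log f(x|\theta),\qquad L_n=\frac1n\sum_{i=1}^n\ell_{X_i}.
\]
The MLE $\tM$ minimizes $L_n$. Let $\mathcal L$ be the real linear span of the functions $\ell_x$. We call $(L,\theta)$ a \emph{critical pair} if $L\in\mathcal L$ and $\nabla L(\theta)=0$. A \emph{contamination} of $P$ at points $x_1,\dots,x_J$ is a law
\[
P_w=\frac{P+\sum_jw_j\delta_{x_j}}{1+\sum_jw_j},\qquad w\in[0,\infty)^J .
\]

\textbf{Power posterior:} Let $\pi=e^g$ be a possibly improper prior density. The $\alpha$-posterior is
\[
\pi_{n,\alpha}(\theta)\propto e^{-tL_n(\theta)}\pi(\theta),\qquad t=n\alpha .
\]
The estimator $\tB$ is either its mean or its vector of marginal medians. Unless we name one of the two, a statement applies to each separately. We set $\psi(h)=h$ for the mean and $\psi(h)=(\sgn h_1,\dots,\sgn h_p)$ for the median. We say that $\tB$ is \emph{equivalent to the MLE under $P$} if $\sqrt n(\tB-\tM)=o_P(1)$.

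\textbf{Laplace coefficients:} Suppose that $\nabla L(m)=0$ and that $H=\nabla^2L(m)$ is positive definite. Consider the density proportional to $e^{-tL}\pi$ on a small ball around $m$. As $t\to\infty$, its mean and its median each have an asymptotic expansion
\[
m+b_1(L,m)\,t^{-1}+b_2(L,m)\,t^{-2}+\cdots;
\]
see Lemma~\ref{lem:laplace}. For the mean, $b_1=H^{-1}\nabla\bigl(g-\tfrac12\log\det\nabla^2L\bigr)(m)$.

\subsection{Assumptions}
Let $\mathcal P$ be a nonempty class of possible laws for the data. Conditions \textbf{(A1)}--\textbf{(A3)} are imposed on every $P\in\mathcal P$.
\begin{itemize}
\item[\textbf{(A0)}] The set $\Theta$ is open and connected. The functions $g$ and $\ell_x$ are real analytic on $\Theta$. For every $\theta$, the vectors $\nabla\ell_x(\theta)$ span $\R^p$ as $x$ varies.
\item[\textbf{(A1)}] There are a point $\theta^*=\theta^*(P)$ and a ball $B\subset\Theta$ centred at it such that $\E\sup_B\|\nabla^j\ell_X\|<\infty$ for all $j\ge1$. The vector $\nabla\ell_X(\theta^*)$ has mean zero and finite covariance $M$, and $V=\E\nabla^2\ell_X(\theta^*)$ is positive definite.
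\item[\textbf{(A2)}] For each $\delta>0$ there is $\gamma>0$ such that, with probability tending to one, $L_n(\theta)\ge L_n(\theta^*)+\gamma$ whenever $\|\theta-\theta^*\|\ge\delta$. Moreover, for some $t_0\ge0$,
\[
\Xi_n=\int_\Theta(1+\|\theta\|)\,e^{-t_0\{L_n(\theta)-L_n(\theta^*)\}}\pi(\theta)\,d\theta=O_P(1).
\]
\item[\textbf{(A3)}] For any $x_1,\dots,x_J$, we have $P_w\in\mathcal P$ for all sufficiently small $w$, and $\theta^*(P_w)\to\theta^*(P)$ as $w\to0$.
\end{itemize}
The spanning condition in \textbf{(A0)} holds when the Fisher information is nonsingular. Conditions \textbf{(A1)} and \textbf{(A2)} are the usual requirements for Laplace's method, and the bound on $\Xi_n$ is automatic for a proper prior with a finite mean. Condition \textbf{(A3)} says that a small amount of contamination cannot be ruled out.

Put $L_P(\theta)=\E[\ell_X(\theta)-\ell_X(\theta^*)]$ on $B$, and $b_k(P)=b_k(L_P,\theta^*)$. The \emph{order} of the model and prior is
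\[
k^*=\inf\{k\ge1:\ b_k(P)\ne0\text{ for some }P\in\mathcal P\},\qquad\inf\emptyset=\infty .
\]
By Lemma~\ref{lem:prop}, it is the same for every class $\mathcal P$ that satisfies the assumptions.

\subsection{The tempering threshold}
Our first result shows that the order determines how much tempering the estimator tolerates.

\begin{Theorem}\label{thm:threshold}
Assume \textbf{(A0)}--\textbf{(A3)}. Let $P\in\mathcal P$, and let $\alpha_n$ be possibly data-dependent, with $t_n=n\alpha_n\to\infty$ in probability.
\begin{itemize}
\item[(a)] If $k^*=k<\infty$, then
\begin{equation}\label{eq:limit}
t_n^{\,k}\,(\tB-\tM)\to b_k(P)\quad\text{in probability},
\end{equation}
and $P$ has arbitrarily small contaminations with $b_k(P_w)\ne0$. Hence, for deterministic $\alpha_n$, the estimator is equivalent to the MLE under every law in $\mathcal P$ if and only if
\[
\alpha_n\gg n^{-1+1/(2k)}.
\]
\item[(b)] If $k^*=\infty$, then $\tB-\tM=O_P(e^{-ct_n})$ for some $c=c(P)>0$. In particular, equivalence holds whenever $\alpha_n\gg(\log n)/n$.
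\item[(c)] Let $k^*=\infty$ and let $\Theta$ be convex. Consider any sample, of any size, for which $L_n$ has compact sublevel sets, $\nabla^2L_n(\tM)$ is positive definite, and $(\theta-\tM)^T\nabla L_n(\theta)>0$ for $\theta\ne\tM$. Then $\tB=\tM$ for every $\alpha>0$ for which $\tB$ is defined.
\end{itemize}
\end{Theorem}

\begin{Remark}
At the threshold $\alpha_n\sim a\,n^{-1+1/(2k)}$, part (a) gives $\sqrt n(\tB-\theta^*)\overset{d}{\to}N\bigl(a^{-k}b_k(P),V^{-1}MV^{-1}\bigr)$. The logarithm in (b) cannot be removed. In the $N(\theta,1)$ model with a flat prior on $(0,\infty)$, the posterior mean exceeds $\bar X$ by a quantity of exact order $t^{-1/2}e^{-t\bar X^2/2}$. Equivalence therefore fails for $t_n=a\log n$ when $a<(\theta^*)^{-2}$.
\end{Remark}

\subsection{Finitely many thresholds in each dimension}
Theorem~\ref{thm:threshold} allows the infinite list $n^{-1/2},n^{-3/4},n^{-5/6},n^{-7/8},\dots$. Since models form an infinite-dimensional class, one might expect to be able to cancel any prescribed number of coefficients while keeping the next one. This is impossible.

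\begin{Theorem}\label{thm:gap}
For every $p$ there is an integer $K(p)$ such that each $p$-dimensional model and prior satisfying \textbf{(A0)}--\textbf{(A3)} have
\[
k^*\le K(p)\qquad\text{or}\qquad k^*=\infty .
\]
Consequently, fix one $P\in\mathcal P$ and one deterministic sequence with $n\alpha_n\to\infty$ and $\alpha_n=O(n^{-1+1/(2K(p))})$. If $\tB$ is equivalent to the MLE under all sufficiently small contaminations of $P$, then $k^*=\infty$, and parts (b) and (c) of Theorem~\ref{thm:threshold} apply.
\end{Theorem}

The constant does not depend on the sample space, the model, the parametrization or the prior. The difficulty in the proof is that $b_k(L,m)$ involves the derivative of $L$ of order $2k+1$. For a single function $L$, the equations $b_k=0$ therefore keep introducing new unknowns. We overcome this by building, from any $p+1$ elements of $\mathcal L$, a combination that is critical at a moving point $\theta$. All the derivatives that appear are then derivatives of the same $p+1$ functions and of $g$.

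\subsection{Which thresholds occur}
\begin{Theorem}\label{thm:orders}
Consider models and priors satisfying \textbf{(A0)}--\textbf{(A3)}.
\begin{itemize}
\item[(a)] In dimension $p$, each of $1,2,\dots,2p$ occurs as the order of the posterior mean.
\item[(b)] In dimension one, the finite orders that occur are exactly $1,2,3$ for the mean and exactly $1,2$ for the median.
\end{itemize}
\end{Theorem}

Thus every threshold $n^{-1+1/(2k)}$ occurs in some dimension, and no bound in Theorem~\ref{thm:gap} can be free of $p$. For example, $n^{-7/8}$ is impossible with one parameter and possible with two.

\begin{Remark}\label{rem:means}
When $p=1$, infinite order means that the minimizer of $L$ is the prior mean (or prior median) of each small sublevel interval of $L$; see Lemma~\ref{lem:balance}. This is a local form of the equality problem for Cauchy means, solved in \cite{Los,LPZ}. The median corresponds to the equality of a Cauchy mean and a quasi-arithmetic mean \cite{KP}. The alternatives that end our proof of (b) correspond to the solutions found in those papers. Our calculation serves to locate the finite orders.
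\end{Remark}

The last result shows that the gap disappears if \textbf{(A3)} is dropped.

\begin{Theorem}\label{thm:correct}
For every $k\ge1$ there are an analytic location model on $\R$ and a constant $\beta\ne0$ with the following property. Under the flat prior and any law $P$ in the model, if $t_n=n\alpha_n\to\infty$, then
\[
\tB-\tM=\{\beta+o_P(1)\}\,t_n^{-k}+o_P(n^{-1/2}).
\]
The threshold under correct specification is therefore $n^{-1+1/(2k)}$.
\end{Theorem}

\section{Discussion}
We have described the rates at which tempering can begin to affect a point estimator when the model may be wrong. A suitable prior and parametrization can lower the threshold $n^{-1/2}$, but only through a finite list of values. Beyond that list the estimator agrees with the MLE up to an exponentially small error. The median, which \cite{RAR23} expected to behave like the mean, obeys the same general theory but has a shorter list in dimension one.

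The main question left open is the size of the least admissible $K(p)$. For the mean, it equals $3$ when $p=1$ and is at least $2p$ in general. Our proof of finiteness gives no explicit upper bound for $p\ge2$, and we do not know whether the growth is linear. It would also be interesting to treat dependent data, for which \textbf{(A3)} needs a replacement.

\section{Proofs of Main Results}
\subsection{Proof of Theorem~\ref{thm:threshold}}
\textbf{Localization.} Choose $c,\rho>0$ so that $B_{\theta^*}(2\rho)$ lies in the interior of $B$ and $\nabla^2L_P\succeq2cI$ on it. By \textbf{(A1)} and the uniform law of large numbers, each derivative of $L_n$ of positive order converges uniformly on this ball to that of $L_P$. With probability tending to one, therefore, $\nabla^2L_n\succeq cI$ there and the derivatives up to any fixed order are bounded by a constant. Together with \textbf{(A2)}, this shows that $\tM$ exists and is unique with probability tending to one, and that it is consistent. A Taylor expansion of $\nabla L_n$ gives its usual limit law $N(0,V^{-1}MV^{-1})$.

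Apply \textbf{(A2)} with $\delta=\rho/2$, and use $L_n(\tM)\le L_n(\theta^*)$. With probability tending to one, for all $t\ge\max(t_0,1)$,
\begin{equation}\label{eq:tail}
\int_{\Theta\setminus B_{\tM}(\rho)}(1+\|\theta\|)\,e^{-t\{L_n(\theta)-L_n(\tM)\}}\pi(\theta)\,d\theta\le e^{-(t-t_0)\gamma}\,\Xi_n .
\end{equation}
The integral of $e^{-t\{L_n-L_n(\tM)\}}\pi$ over $B_{\tM}(\rho)$ lies between two positive constant multiples of $t^{-p/2}$. Hence Lemma~\ref{lem:laplace}(ii) applies to the posterior, uniformly over such samples with $\Xi_n$ below any fixed bound. By this uniformity, for every $k$ and also for random $t_n$,
\begin{equation}\label{eq:expansion}
\tB-\tM=\sum_{j=1}^kb_j(L_n,\tM)\,t_n^{-j}+o_P(t_n^{-k}).
\end{equation}
So far we have not used \textbf{(A3)}.

\textbf{Part (a).} The pair $(L_n,\tM)$ is critical. By Lemma~\ref{lem:prop}, $b_j(L_n,\tM)=0$ for $j<k^*$. By continuity, $b_k(L_n,\tM)\to b_k(P)$ in probability. This proves \eqref{eq:limit}. Condition (iv) of Lemma~\ref{lem:prop} fails for $k=k^*$, so condition (v) fails as well, which gives the contaminations. If $\sqrt n\,t_n^{-k}\to0$, then \eqref{eq:limit} gives equivalence under every law in $\mathcal P$. Otherwise \eqref{eq:limit} shows that equivalence fails under every law with $b_k\ne0$.

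\textbf{Part (b).} Now all $b_j(L_n,\tM)$ vanish. Apply Lemma~\ref{lem:balance} to $L_n-L_n(\tM)$ on the interior of $B_{\tM}(\rho)$, at the level $u=c\rho^2/4$. Its hypotheses follow from $\nabla^2L_n\succeq cI$. The corresponding sublevel set contributes nothing to $\int\psi(\theta-\tM)\pi_{n,\alpha_n}(\theta)\,d\theta$. With \eqref{eq:tail}, we obtain
\[
\int\psi(\theta-\tM)\,\pi_{n,\alpha_n}(\theta)\,d\theta=O_P\bigl(t_n^{p/2}e^{-t_n\min(u,\gamma)}\bigr).
\]
This proves (b) for the mean. For the median, it shows that each marginal distribution function at $\tM_i$ is exponentially close to $1/2$. With probability tending to one, the posterior density is at least a constant times $t_n^{p/2}$ on the cube of half-side $t_n^{-1/2}$ around $\tM$. The $i$th marginal density is thus at least a constant times $t_n^{1/2}$ within distance $t_n^{-1/2}$ of $\tM_i$, and the claim follows.

\textbf{Part (c).} All $b_j(L_n,\tM)$ vanish by Lemma~\ref{lem:prop}. Apply Lemma~\ref{lem:balance} on $\Theta$ and let $u\to\infty$. Dominated convergence gives $\int\psi(\theta-\tM)\pi_{n,\alpha}(\theta)\,d\theta=0$. Marginal medians are unique, because each marginal is carried by an interval on which its density is positive. Hence $\tB=\tM$. \qed

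\subsection{Proof of Theorem~\ref{thm:gap}}
Let $\mathcal R=\mathbb Q\{y_0,\dots,y_p,g\}$ be the ring of polynomials with rational coefficients in $p+2$ indeterminate functions of $p$ variables and all their partial derivatives. An ideal is \emph{differential} if it is closed under the $p$ partial derivatives. The radical of a differential ideal of $\mathcal R$ is again differential. We use the following classical result \cite[Chapter IX]{Ritt}, \cite[Chapter III]{Kolchin}.

\smallskip
\noindent\textbf{Ritt--Raudenbush basis theorem.} \emph{In a ring of differential polynomials over $\mathbb Q$ with finitely many indeterminates and finitely many commuting derivations, every increasing sequence of radical differential ideals is eventually constant.}
\smallskip

Consider the expressions $F_k$ defined in \eqref{eq:Fk} below. Their components are elements of $\mathcal R$ that depend only on $p$, $k$ and the choice of mean or median. Let $I_k$ be the differential ideal generated by the components of $F_1,\dots,F_k$. By the basis theorem there is $K=K(p)$ such that $\sqrt{I_k}=\sqrt{I_K}$ for all $k\ge K$. So each component $F$ of each $F_k$ satisfies an identity
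\begin{equation}\label{eq:certificate}
F^e=\sum_lA_l\,\partial^{\nu_l}G_l\qquad\text{in }\mathcal R.
\end{equation}
Here $e\ge1$, the sum is finite, $A_l\in\mathcal R$, the $\nu_l$ are multi-indices, and each $G_l$ is a component of one of $F_1,\dots,F_K$.

Now take a model and prior with $k^*>K$, and any $y\in\mathcal L^{p+1}$. By Lemma~\ref{lem:prop}, the functions $F_1[y],\dots,F_K[y]$ vanish on $\Theta$, and hence so do their derivatives. Substituting $y$ and $g=\log\pi$ in \eqref{eq:certificate} shows that $F_k[y]\equiv0$ for every $k$. Since $y$ was arbitrary, Lemma~\ref{lem:prop} gives $k^*=\infty$.

For the last assertion, suppose that $k^*=k\le K$. Then $\sqrt n\,t_n^{-k}$ is bounded away from zero. By Theorem~\ref{thm:threshold}(a), equivalence fails under arbitrarily small contaminations of $P$, contrary to the hypothesis. \qed

\subsection{Proof of Theorem~\ref{thm:orders}}
All our examples use $p$ independent exponential variables with rates $\eta_1,\dots,\eta_p$, so that
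\begin{equation}\label{eq:exp}
\ell_x=\sum_{j=1}^p(x_j\eta_j-\log\eta_j).
\end{equation}
The parameter $\theta$ will be an analytic diffeomorphic image of $\eta$. We let $\mathcal P$ consist of all laws on $(0,\infty)^p$ with finite second moments. The pseudo-true rates are $1/\E X_j$. Conditions \textbf{(A0)}, \textbf{(A1)} and \textbf{(A3)} are immediate, and the first part of \textbf{(A2)} follows from strict convexity in $\eta$ and the law of large numbers. For each prior below, $\Xi_n$ with $t_0=1$ is a finite continuous function of the sample mean $\bar X\in(0,\infty)^p$, so the second part holds too.

\textbf{Part (a).} Fix $k\le2p$, and put $\nu=k+1$ and $p_0=\lfloor\nu/2\rfloor\le p$. With $\omega=\arccos(0)/\nu$, define
\[
d_j=\cos^2\bigl((2j-1)\omega\bigr),\qquad c_j=\cos^2(2j\omega),\qquad1\le j\le p_0.
\]
These numbers come from the classical Pad\'e approximants of the square root. To see this, let $u=(1+1/t)^{1/2}$ and consider
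\[
\frac{(1+u)^\nu+(1-u)^\nu}{2^\nu},\qquad\frac{(1+u)^\nu-(1-u)^\nu}{2^\nu u}.
\]
They are polynomials in $1/t$, of degrees $\lfloor\nu/2\rfloor$ and $\lfloor(\nu-1)/2\rfloor$, with constant term $1$. The substitution $u=i\tan\zeta$ gives $t=-\cos^2\zeta$ and $(1\pm u)^\nu=e^{\pm i\nu\zeta}/\cos^\nu\zeta$, which locates all their roots. The two polynomials are therefore $\prod_j(1+d_j/t)$ and $\prod_j(1+c_j/t)$, where $c_{p_0}=0$ if $\nu$ is even. Hence
\begin{equation}\label{eq:pade}
\prod_{j=1}^{p_0}\frac{t+d_j}{t+c_j}=u\,\frac{1+\xi^\nu}{1-\xi^\nu},\qquad\xi=\frac{1-u}{1+u}=-\frac1{4t}+O(t^{-2}).
\end{equation}
Since $\nu\ge2$, comparing coefficients of $1/t$ gives $\sum_j(d_j-c_j)=1/2$.

Set $c_j=0$ for $j>p_0$. Take the prior $\prod_{j\le p}\eta_j^{c_j-1}d\eta$ and the parameter
\[
\theta_1=\prod_{j=1}^{p_0}\eta_j^{d_j-c_j},\qquad
\theta_j=(\eta_j/\eta_1)^{c_1-c_j}\quad(2\le j\le p_0),\qquad
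\theta_j=\eta_j\quad(j>p_0).
\]
The linear map $\log\eta\mapsto\log\theta$ is invertible, because $c_1,\dots,c_{p_0}$ are distinct and $\sum_{j\le p_0}(d_j-c_j)\ne0$.

Under the posterior, the $\eta_j$ are independent gamma variables with shapes $t+c_j$ and rates $t\bar X_j$. The MLE of $\eta_j$ is $1/\bar X_j$. For $j\ge2$ the gamma factors in the posterior mean of $\theta_j$ cancel, and $\tB_j=\tM_j$. For the first coordinate,
\[
\tB_1=G(t)\,\tM_1,\qquad G(t)=t^{-1/2}\prod_{j=1}^{p_0}\frac{\Gamma(t+d_j)}{\Gamma(t+c_j)}.
\]
Stirling's formula gives $G(t)\to1$. By \eqref{eq:pade},
\[
\log G(t+1)-\log G(t)=\log\frac{1+\xi^\nu}{1-\xi^\nu}=2(-4t)^{-\nu}+O(t^{-\nu-1}).
\]
Summing over $t,t+1,\dots$ yields
\[
G(t)=1-\frac{2}{k(-4)^{k+1}}\,t^{-k}+O(t^{-k-1}).
\]
Thus $t_n^k(\tB-\tM)$ has a finite nonzero limit under every $P\in\mathcal P$. By Theorem~\ref{thm:threshold}, the order is $k$.

\textbf{Part (b): reduction to a normal form.} Let $p=1$ and $k^*\ge2$. Put $\kappa=2$ for the mean and $\kappa=3$ for the median. The formulas in the proof of Lemma~\ref{lem:laplace} give
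\begin{equation}\label{eq:b1}
b_1(L,m)=\frac{g'(m)}{L''(m)}-\frac{L'''(m)}{\kappa L''(m)^2}.
\end{equation}
Let $\mathcal S=\{L':L\in\mathcal L\}$ and fix $P\in\mathcal P$. By \textbf{(A0)} there is $u\in\mathcal S$ with $u(\theta^*)=1$. Any finite list of derivatives of $L_P$ at $\theta^*$ is matched by an element of $\mathcal L$ (see the proof of Lemma~\ref{lem:prop}). So there is $v\in\mathcal S$ with $v(\theta^*)=0$ and $v'(\theta^*)>0$. The Wronskian $W=uv'-u'v$ is then positive on an open interval $I\ni\theta^*$.

For $m\in I$, the function $y_m=u(m)v-v(m)u$ has $y_m(m)=0$, $y_m'(m)=W(m)$ and $y_m''(m)=W'(m)$. By \eqref{eq:b1} and Lemma~\ref{lem:prop},
\begin{equation}\label{eq:linear}
y''(m)=\kappa g'(m)\,y'(m)
\end{equation}
for every $y\in\mathcal S$ with $y(m)=0$ and $y'(m)>0$. Adding a large multiple of $y_m$ removes the restriction $y'(m)>0$.

Taking $y=y_m$ in \eqref{eq:linear} gives $W'=\kappa g'W$, so $\pi\propto W^{1/\kappa}$ on $I$. Next, from any $y\in\mathcal S$ subtract the combination of $u$ and $v$ with the same value and derivative at $m$. By \eqref{eq:linear}, the difference has zero second derivative at $m$. Hence the Wronskian of $u,v,y$ vanishes on $I$. This is a second-order linear equation for $y$ with leading coefficient $W>0$, so $y$ is a combination of $u$ and $v$ on $I$.

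Introduce the coordinate $s$ with $ds=W^{1/3}d\theta$, and denote derivatives in $s$ by dots. The functions $\dot L$, $L\in\mathcal L$, are spanned by $uW^{-1/3}$ and $vW^{-1/3}$, whose Wronskian in $s$ is $1$. They are therefore the solutions of an equation
\begin{equation}\label{eq:q}
\ddot y=q(s)\,y .
\end{equation}
The prior density in $s$ is $\tilde\pi\propto W^{1/\kappa-1/3}$. For the median it is constant. For the mean, $\tilde\pi$ and $\theta\tilde\pi$ have the constant nonzero Wronskian $\tilde\pi^2\dot\theta$, so they span the solutions of an equation
\begin{equation}\label{eq:r}
\ddot z=r(s)\,z .
\end{equation}

\textbf{Part (b): coefficients in the normal form.} This step uses only \eqref{eq:q}, together with \eqref{eq:r} for the mean or a constant $\tilde\pi$ for the median. Fix $m\in I$, translate $s$ so that $m$ corresponds to $s=0$, and write $q_j,r_j$ for the $j$th derivatives at $0$. Let $y$ solve \eqref{eq:q} with $y(0)=0$ and $\dot y(0)=1$, and let $Y=\int_0^sy$. Up to an additive constant, every element of $\mathcal L$ that is critical at $m$ is a multiple of $Y$ on $I$. By homogeneity it suffices to study $Y$. Differentiating \eqref{eq:q} gives
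\begin{equation}\label{eq:y}
y=s+\frac{q_0}{6}s^3+\frac{q_1}{12}s^4+\frac{3q_2+q_0^2}{120}s^5+\frac{4q_3+6q_0q_1}{720}s^6+O(s^7).
\end{equation}
Let $\langle\cdot\rangle$ denote the average against $e^{-tY}ds$ on a small symmetric interval. Changing the interval changes the averages by exponentially small amounts. The first odd term of $Y$ is $q_1s^5/60$. With $Z$ standard normal, so that $\E Z^8=105$, Laplace's method gives
\begin{gather*}
\langle s^3\rangle=-\tfrac74q_1t^{-3}+o(t^{-3}),\qquad
\langle s^4\rangle\sim3t^{-2},\qquad
\langle s^5\rangle=o(t^{-3}),\qquad
\langle s^6\rangle\sim15t^{-3},\\
\langle|s|^7\rangle=o(t^{-3}),\qquad
\langle\sgn s\rangle=-\tfrac1{60}q_1\,\E|Z|^5\,t^{-3/2}+o(t^{-3/2}).
\end{gather*}

For the median, Lemma~\ref{lem:laplace}(iii) shows that $b_1=0$, and that $b_2=0$ exactly when $q_1=0$. If $k^*\ge3$, then $q$ is constant. For each $m\in I$ the function $Y$ is then even, so all $b_k$ vanish. Lemma~\ref{lem:prop} gives $k^*=\infty$.

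For the mean, $(\theta-m)\tilde\pi$ is a nonzero multiple of the solution $z$ of \eqref{eq:r} with $z(0)=0$ and $\dot z(0)=1$. So the first nonzero $b_k$ is determined by the order of $\langle z\rangle$. The average $\langle y\rangle$ is exponentially small, since $ye^{-tY}$ is a total derivative. Subtracting \eqref{eq:y} from the same formula for $z$, we find
\[
\langle z\rangle=\tfrac14(r_1-q_1)\,t^{-2}+o(t^{-2}).
\]
Thus $b_1=0$, and $b_2$ vanishes throughout $I$ exactly when $r-q$ is a constant $\lambda$. In that case
\[
z-y=\frac\lambda6s^3+\frac{2\lambda q_0+\lambda^2}{120}s^5+\frac{\lambda q_1}{120}s^6+O(s^7),
\]
and therefore
\begin{equation}\label{eq:b3}
\langle z\rangle=\Bigl(-\frac7{24}+\frac18\Bigr)\lambda q_1t^{-3}+o(t^{-3})=-\frac{\lambda q_1}{6}\,t^{-3}+o(t^{-3}).
\end{equation}
If $k^*\ge4$, then either $\lambda=0$ or $q$ is constant. In the first case $z=y$. In the second, $Y$ is even and $z$ is odd. Either way all $b_k$ vanish for every $m\in I$, and Lemma~\ref{lem:prop} gives $k^*=\infty$.

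\textbf{Part (b): examples.} Orders $1$ and $2$ for the mean come from part (a). For the others, use \eqref{eq:exp} with $p=1$. With $\theta=\eta$ and a flat prior, the median has order $1$ by \eqref{eq:b1}. In the coordinate $s=\eta^{1/3}$ we have $\dot\ell_x=3xs^2-3/s$, so \eqref{eq:q} holds with the nonconstant function $q=2/s^2$. Under a flat prior in $s$, the median therefore has order $2$. Finally, take
\[
\tilde\pi(s)=e^{-s}\Bigl(1+\frac1s\Bigr),\qquad\theta=e^{2s}\,\frac{s-1}{s+1}.
\]
Here $\dot\theta=2s^2e^{2s}/(s+1)^2>0$. Both $\tilde\pi$ and $\theta\tilde\pi=e^s(1-1/s)$ solve \eqref{eq:r} with $r=1+2/s^2$. So $\lambda=1$, and by \eqref{eq:b3} the mean has order $3$. \qed

\subsection{Proof of Theorem~\ref{thm:correct}}
For $a\in\R^k$ let
\[
f(x|\theta)\propto e^{-U_a(x-\theta)},\qquad U_a(x)=\frac{x^2}2+\sum_{j=1}^ka_j\sin(jx).
\]
For $1\le l\le k$, put
\[
T_l(a)=\int U_a^{(2l+1)}(x)f(x|0)\,dx=(-1)^l\sum_{j=1}^ka_j\,j^{2l+1}\int\cos(jx)f(x|0)\,dx .
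\]
The map $T$ is smooth and $T(0)=0$. Its Jacobian at $0$ has entries $(-1)^lj^{2l+1}e^{-j^2/2}$. This is a rescaled Vandermonde matrix, so it is invertible. By the inverse function theorem, there is $a$ with $T_1(a)=\dots=T_{k-1}(a)=0\ne T_k(a)$, and small enough that $U_a''\ge1/2$.

Let $P$ belong to this model. Conditions \textbf{(A0)}--\textbf{(A2)} follow from strong convexity and the boundedness of the derivatives of $U_a$ of order at least two. We have $L_P^{(2l+1)}(\theta^*)=-T_l(a)$, and $g=0$. In the notation of the proof of Lemma~\ref{lem:laplace}, it follows that $S_j=0$ for odd $j<2k-1$, while $S_{2k-1}$ is a nonzero multiple of $h^{2k+1}$. For either estimator, $b_j(P)=0$ for $j<k$, and $\beta=b_k(P)\ne0$.

By the central limit theorem and the $\sqrt n$-consistency of $\tM$, each derivative of $L_n$ at $\tM$ of order at least two is within $O_P(n^{-1/2})$ of that of $L_P$ at $\theta^*$. Thus $b_j(L_n,\tM)=b_j(P)+O_P(n^{-1/2})$. Substituting in \eqref{eq:expansion} proves the theorem. \qed

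\section{Technical Lemmas}
The expansions in the first lemma are classical \cite{Johnson,KTK}. We include a proof because we need their algebraic form and their uniformity. For a symmetric $p\times p$ matrix $H$, let $\Delta(H)$ be the product of $\det H$ and the $p$ principal minors of size $p-1$. An empty minor equals $1$.

\begin{Lemma}\label{lem:laplace}
Let $L$ and $g$ be smooth on $B_m(\rho)$, with $\nabla L(m)=0$ and $\nabla^2L\succeq cI$ for some $c>0$. Put $H=\nabla^2L(m)$, and let $\mu_t$ be the probability density on $B_m(\rho)$ proportional to $e^{-tL+g}$. There are vectors $b_k(L,m)$, $k\ge1$, with the following properties.
\begin{itemize}
\item[(i)] For some integer $e_k$, the components of $N_k(L,m)=\Delta(H)^{e_k}b_k(L,m)$ are polynomials with rational coefficients in the derivatives at $m$ of $L$ (of orders $2$ to $2k+1$) and of $g$ (of orders $1$ to $2k-1$). These polynomials depend only on $p$, $k$ and the estimator. They are homogeneous in $L$ of a common degree.
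\item[(ii)] Let $\tilde\mu_t$ be probability densities with $\int(1+\|\theta-m\|)|\tilde\mu_t-\mu_t|\,d\theta\le Ct^{-k-1}$. The mean (respectively, median) of $\tilde\mu_t$ is $m+\sum_{j\le k}b_j(L,m)t^{-j}+o(t^{-k})$. The remainder is uniform given $c$, $\rho$, $C$ and a bound on the derivatives of $L$ and $g$ of orders $1$ to $2k+2$.
\item[(iii)] Suppose that $b_j(L,m)=0$ for $j<k$. Then $b_k(L,m)=0$ if and only if
\[
\int\psi\bigl(\sqrt t(\theta-m)\bigr)\mu_t(\theta)\,d\theta=o(t^{-k+1/2}).
\]
\end{itemize}
\end{Lemma}
\begin{proof}
Put $\epsilon=t^{-1/2}$ and $h=(\theta-m)/\epsilon$, and let $Z\sim N(0,H^{-1})$. Define polynomials $Q_j$ and $S_j$ by
\[
Q_j(h)=\frac{\nabla^jg(m)[h^{\otimes j}]}{j!}-\frac{\nabla^{j+2}L(m)[h^{\otimes(j+2)}]}{(j+2)!},\qquad
\frac{\exp\sum_{j\ge1}\epsilon^jQ_j(h)}{\E\exp\sum_{j\ge1}\epsilon^jQ_j(Z)}=\sum_{j\ge0}\epsilon^jS_j(h),
\]
where the second identity is one of formal series. Then $S_0=1$, $S_1=Q_1$ and $S_j(-h)=(-1)^jS_j(h)$. By Wick's formula, the coefficients of $S_j$ are polynomials over $\mathbb Q$ in the entries of $H^{-1}$ and the derivatives occurring in $Q_1,\dots,Q_j$.

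Let $\varphi_\epsilon$ be the density of $h$ under $\mu_t$. Before normalization it equals $\exp\{-t(L(\theta)-L(m))+g(\theta)-g(m)\}$. On $\|h\|\le\log t$, Taylor's theorem expands this through order $\epsilon^{2k-1}$, with error at most $e^{-h^THh/2}\epsilon^{2k}$ times a polynomial in $\log t$. Elsewhere it is at most a constant times $e^{-c\|h\|^2/2}$, so that region contributes less than any power of $\epsilon$. Normalizing gives, with the stated uniformity,
\begin{equation}\label{eq:density}
\int(1+\|h\|)\,\Bigl|\varphi_\epsilon(h)-\phi(h|0,H^{-1})\sum_{j<2k}\epsilon^jS_j(h)\Bigr|\,dh=o(\epsilon^{2k-1}).
\end{equation}
For the mean, (ii) and (iii) follow from \eqref{eq:density} and parity, with $b_k=\E[ZS_{2k-1}(Z)]$.

For the median, fix a coordinate $i$. Put $\sigma^2=(H^{-1})_{ii}$ and $R_j(v)=\E[S_j(Z)\mid Z_i=v]$. This polynomial has the parity of $j$, and its coefficients are polynomials over $\mathbb Q$ in the previous quantities and $\sigma^{-2}$. By \eqref{eq:density}, under either $\mu_t$ or $\tilde\mu_t$ and uniformly in $z$,
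\begin{equation}\label{eq:cdf}
\Pr(h_i\le z)-\tfrac12=\phi(0|0,\sigma^2)\,\Psi(z,\epsilon)+o(\epsilon^{2k-1}),
\end{equation}
where
\[
\Psi(z,\epsilon)=\sum_{j<2k}\epsilon^j\int_0^ze^{-v^2/(2\sigma^2)}R_j(v)\,dv-\sum_{j<2k,\ j\text{ odd}}\epsilon^j\int_0^\infty e^{-v^2/(2\sigma^2)}R_j(v)\,dv .
\]
Since $\int_0^\infty v^{2l+1}e^{-v^2/(2\sigma^2)}dv=2^l\,l!\,\sigma^{2l+2}$, the Taylor coefficients of $\Psi$ are polynomials of the same kind. Also $\partial_z\Psi(0,0)=1$ and $\Psi(-z,-\epsilon)=-\Psi(z,\epsilon)$. The implicit function theorem gives an odd analytic root $z(\epsilon)$, whose Taylor coefficients are again such polynomials. For $j\le k$, the coefficient of $\epsilon^{2j-1}$ does not depend on $k$, and we take it as the $i$th component of $b_j$. By \eqref{eq:cdf} and the monotonicity of distribution functions, any median of $h_i$ is $z(\epsilon)+o(\epsilon^{2k-1})$. This proves (ii). Taking $z=0$ in \eqref{eq:cdf} and using $\Psi(0,\epsilon)=-\{1+o(1)\}z(\epsilon)$ proves (iii).

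Finally, a power of $\Delta(H)$ clears the denominators of $H^{-1}$ and of each $\sigma^{-2}$. Replacing $L$ by $aL$, with $a>0$, is the same as replacing $t$ by $at$, so $b_k(aL,m)=a^{-k}b_k(L,m)$. This holds on the open set of derivative values for which $H$ is positive definite. Hence the polynomial $N_k$ is homogeneous in $L$, which proves (i).
\end{proof}

As a polynomial, $N_k(L,\theta)$ is defined for every critical pair, whatever its Hessian. Let $y=(y_0,\dots,y_p)$ be smooth functions on $\Theta$, and let $D_j(\theta)$ be the determinant of the matrix with columns $\nabla y_l(\theta)$, $l\ne j$. Define
\begin{equation}\label{eq:Fk}
\Lambda_\theta(\cdot)=\sum_{j=0}^p(-1)^jD_j(\theta)\,y_j(\cdot),\qquad F_k[y](\theta)=N_k(\Lambda_\theta,\theta).
\end{equation}
Each component of $\nabla\Lambda_\theta(\theta)$ is a determinant with a repeated row, so $\nabla\Lambda_\theta(\theta)=0$. The derivatives of $\Lambda_\theta$ at $\theta$ are $\sum_j(-1)^jD_j(\theta)\partial^\nu y_j(\theta)$. Hence $F_k[y]$ is a fixed polynomial, with rational coefficients, in the derivatives of $y_0,\dots,y_p$ and $g$.

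\begin{Lemma}\label{lem:prop}
Assume \textbf{(A0)}--\textbf{(A3)} and fix $k$. The following are equivalent.
\begin{itemize}
\item[(i)] $N_k(L,\theta)=0$ for every critical pair.
\item[(ii)] $N_k(L,\theta)=0$ for every critical pair with $\theta$ in some nonempty open subset of $\Theta$.
\item[(iii)] $F_k[y]\equiv0$ on $\Theta$ for every $y\in\mathcal L^{p+1}$.
\item[(iv)] $b_k(P)=0$ for every $P\in\mathcal P$.
\item[(v)] There is $P\in\mathcal P$ such that, for any $x_1,\dots,x_J$, we have $b_k(P_w)=0$ for all sufficiently small $w$.
\end{itemize}
\end{Lemma}
\begin{proof}
The implications (i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(v) are immediate. Next, (ii) implies (iii), because $(\Lambda_\theta,\theta)$ is a critical pair, $F_k[y]$ is analytic, and $\Theta$ is connected.

For (iii)$\Rightarrow$(i), let $(L,\theta)$ be a critical pair. Take $y_0=L$, and use \textbf{(A0)} to choose $y_1,\dots,y_p\in\mathcal L$ whose gradients at $\theta$ form the standard basis. Then $D_0(\theta)=1$ and $D_j(\theta)=0$ for $j\ge1$. So $\Lambda_\theta=L$, and $N_k(L,\theta)=F_k[y](\theta)=0$.

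For (i)$\Rightarrow$(iv), collect the derivatives of $\ell_x$ at $\theta^*$, of orders $1$ to $2k+1$, in one vector. As $x$ varies, these vectors span a subspace of a finite-dimensional space, and this subspace contains their expectation under $P$. Hence some $L\in\mathcal L$ has the same derivatives of these orders as $L_P$ at $\theta^*$. The pair $(L,\theta^*)$ is critical and $\Delta(V)>0$, so $b_k(P)=0$.

It remains to prove (v)$\Rightarrow$(iii). Fix $y\in\mathcal L^{p+1}$. Choose $x_1,\dots,x_J$ so that each $y_l$ is a combination of the $\ell_{x_j}$ and the vectors $\nabla\ell_{x_j}(\theta^*)$ span $\R^p$. Put $L^w=L_P+\sum_jw_j\ell_{x_j}$. By the implicit function theorem, for $w$ near $0$ this function has a unique critical point $\theta(w)$ in a fixed neighbourhood of $\theta^*$. At $w=0$ we have $\partial\theta/\partial w_j=-V^{-1}\nabla\ell_{x_j}(\theta^*)$, so $w\mapsto\theta(w)$ is a submersion near $0$.

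By \textbf{(A3)}, $\theta(w)=\theta^*(P_w)$ for small $w\ge0$. Near that point, $L^w$ is a positive multiple of $L_{P_w}$ plus a constant. So for a sufficiently small open cube $C=(0,\delta)^J$, the image $\theta(C)$ is open and
\[
N_k(L^w,\theta(w))=0\qquad\text{for all }w\in C.
\]

Fix $w\in C$, put $m=\theta(w)$, and write $\Lambda_m=\sum_ja_j\ell_{x_j}$. For small $|\tau|$ we have $w+\tau a\in C$. The function $L^{w+\tau a}=L^w+\tau\Lambda_m$ is critical at $m$, so $\theta(w+\tau a)=m$. Consequently the polynomial
\[
\tau\mapsto N_k(L^w+\tau\Lambda_m,m)
\]
vanishes on an interval, and hence identically. If $d$ is the degree of homogeneity of $N_k$, the coefficient of $\tau^d$ is $N_k(\Lambda_m,m)=F_k[y](m)$. Thus $F_k[y]$ vanishes on the open set $\theta(C)$, and by analyticity on all of $\Theta$.
\end{proof}

\begin{Lemma}\label{lem:balance}
Let $L$ and $g$ be analytic on a convex open set $\Omega\ni m$. Suppose that $L(m)=0$, $\nabla L(m)=0$, $\nabla^2L(m)$ is positive definite, and $(\theta-m)^T\nabla L(\theta)>0$ for $\theta\ne m$. Suppose also that $b_k(L,m)=0$ for all $k$. If $u>0$ and $\Omega_u=\{\theta\in\Omega:L(\theta)\le u\}$ is compact, then
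\[
\int_{\Omega_u}\psi(\theta-m)\,e^{-tL(\theta)}\pi(\theta)\,d\theta=0\qquad\text{for all }t\ge0.
\]
\end{Lemma}
\begin{proof}
Write $\theta=m+r\omega$ with $\omega$ on the unit sphere $\mathbb S$. For $r>0$ we have $\psi(r\omega)=r^a\psi(\omega)$, where $a=1$ for the mean and $a=0$ for the median. The function
\[
v(r,\omega)=r\,\{L(m+r\omega)/r^2\}^{1/2}
\]
is analytic, including at $r=0$, and $\partial_rv>0$. Since $\Omega_u$ is compact, each ray from $m$ reaches the level $u$ inside $\Omega$. The inverse $r(v,\omega)$ is therefore analytic on a neighbourhood of $[0,\sqrt u]\times\mathbb S$. The integral in the statement equals
\[
\int_0^{\sqrt u}e^{-tv^2}A(v)\,dv,\qquad
A(v)=\int_{\mathbb S}\psi(\omega)\,r(v,\omega)^{p-1+a}\,\pi\bigl(m+r(v,\omega)\omega\bigr)\,\partial_vr(v,\omega)\,d\omega .
\]
The function $A$ is analytic on $[0,\sqrt u]$, because $\mathbb S$ is compact and $\psi$ is bounded on it.

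The part of $\Omega_u$ outside a small ball around $m$ contributes an exponentially small amount as $t\to\infty$. By Lemma~\ref{lem:laplace}(iii), the whole integral is therefore $O(t^{-N})$ for every $N$. If $A$ had a first nonzero Taylor term $A_jv^j$ at $0$, the integral would be asymptotic to $\tfrac12\Gamma\bigl(\tfrac{j+1}2\bigr)A_jt^{-(j+1)/2}$. Hence all Taylor coefficients of $A$ vanish, and $A\equiv0$.
\end{proof}

\end{document}
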